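\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PSD}{\mathcal{S}_+}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Alt}{\mathfrak{A}}
\newcommand{\sol}{\mathrm{sol}}
\DeclareMathOperator{\Gal}{Gal}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\inte}{int}

\title{An Abel--Ruffini Theorem for Semidefinite Lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A semidefinite lift certifies membership in a convex set by means of auxiliary variables. We ask whether the lift can be chosen so that these variables are given by a rational formula, or at least by radicals. The answer is no, even when the size of the lift is unrestricted. The cone of sums of squares of degree $2d$ in $n$ variables has a lift that is solvable by radicals exactly in Hilbert's three cases: binary forms, quadratic forms and ternary quartics. Rational operations suffice only in the first two. For ternary forms of large degree, every lift has a rational point all of whose preimages have exponentially large algebraic degree. We also construct compact irreducible real varieties whose convex hulls have semidefinite lifts but no rational lift in the sense of Gouveia, Parrilo and Thomas. Any prescribed finite group can be forced into the Galois group of every algebraic factorization of their slack operators.
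\end{abstract}

\maketitle

\section{Introduction}

In the familiar semidefinite representations of convex sets, the auxiliary variables have explicit values. Take the set
$$C=\{(x,y,z)\in[0,1]^3 : z^3\le xy\}.$$
A point of the cube lies in $C$ exactly when there are $u,v$ with
$$\begin{pmatrix}x&u\\u&y\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}z&v\\v&1\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}u&z\\z&v\end{pmatrix}\succeq0,$$
and one may always take $u=\sqrt{xy}$ and $v=\sqrt z$. Formulas like these turn a representation into a supply of exact proofs of membership. In general, a \emph{psd lift} of $C$ is a description $C=\pi(\PSD^r\cap L)$, with $\PSD^r$ the cone of real positive semidefinite (psd) matrices of size $r$, $L$ an affine space and $\pi$ a linear map. Gouveia, Parrilo and Thomas \cite{GPT} showed that lifts correspond to factorizations $1-\langle x,y\rangle=\langle A(x),B(y)\rangle$ of the slack operator, where $A(x)$ is a point of the lift above $x$. Their theorem places no restriction on the map $A$. In their last section they single out the \emph{rational lifts} of the convex hull of a real variety, for which $A(x)=v(x)v(x)^T$ with $v$ rational. This suggests two questions.

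\begin{enumerate}
\item \emph{If a convex set has a psd lift, does it have one, of any size, in which a preimage of each point can be expressed by radicals?}
\item \emph{If the convex hull of a real variety has a psd lift, does it have a rational lift? If not, which algebraic functions are needed?}
\end{enumerate}

The difficulty in both questions is the freedom to change the lift. Any finite set of troublesome points can be repaired by adding them as new generators, so no single point is a counterexample.

Section~\ref{sec:certificates} provides the tool that handles all lifts at once. Theorem~\ref{thm:transfer} starts from a rational sum of squares $f$ and an arbitrary lift of the cone of sums of squares. After a suitable rational change of variables, any preimage of $f$ produces a representation $f=\sum h_i^2$ in which the $h_i$ vanish at Galois conjugates of the real zeros of $f$. The smaller the field of the preimage, the more conjugates occur.

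In Section~\ref{sec:sos} we answer Question~(1). Let $\Sigma_{n,2d}$ be the cone of sums of squares among forms of degree $2d$ in $n\ge2$ variables. Theorem~\ref{thm:classification} says that $\Sigma_{n,2d}$ has a lift solvable by radicals if and only if $n=2$, $d=1$ or $(n,2d)=(3,4)$. These are the cases in which, by Hilbert \cite{Hilbert}, all nonnegative forms are sums of squares. Radicals cannot be avoided in the third case. In particular, whenever a spectrahedron projects onto the cone of nonnegative ternary quartics, some rational quartic in the cone has no rational preimage. Theorem~\ref{thm:ternary} is a quantitative version. For $d\ge23$, every psd lift of $\Sigma_{3,2d}$ has a rational point whose preimages all have degree at least $\frac12\binom{2d}{d}$.

Section~\ref{sec:varieties} answers Question~(2). We first show that every convex body with a psd lift is a projection of the convex hull of an irreducible real variety, built with square roots only, whose convex hull still has a psd lift. In Theorem~\ref{thm:variety} we obtain, for each finite group, such a variety for which that group is a subquotient of the Galois group of every algebraic psd factorization.

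Earlier work on the arithmetic of sums of squares concerns one particular lift, the one by Gram matrices. Hillar \cite{Hillar} proved that representations over totally real fields descend to $\QQ$. Scheiderer \cite{SchQ}, answering a question of Sturmfels, found rational forms that are sums of squares over $\RR$ but not over $\QQ$, and further examples are in \cite{Laplagne}. The paper \cite{SchQ} is the closest to ours, and we use its norm forms and its idea of conjugating real zeros. The algebraic degree of semidefinite programming \cite{NRS} likewise refers to a given formulation, while \cite{FGR} shows that rationality can affect the smallest size of a psd factorization of a finite matrix. We know of no earlier arithmetic obstruction that applies to all psd lifts of a set.

On the geometric side, Scheiderer \cite[Theorem~3.4]{SchShadows} proved that every psd lift comes from uniform sums of squares on some algebraic cover. No cover is needed for compact nonsingular curves \cite{SchCurves}. For nonnegative polynomials with a fixed set of monomials, uniform denominators can fail to exist \cite{Reznick}, but Bodirsky, Kummer and Thom \cite{BKT} showed that extracting roots of the coordinates suffices whenever a lift exists. Theorem~\ref{thm:variety} shows that solvable covers do not suffice in general. Our rescaling argument adapts the one that Scheiderer \cite{SchShadows} and Fawzi \cite{Fawzi} used to prove that certain sets have no lift at all.

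\section{Certificates in psd lifts}\label{sec:certificates}

Fields of numbers are subfields of $\CC$, and \emph{finitely generated} means finitely generated over $\QQ$. We write $\bar k$ for the algebraic closure of $k$, $k^{\sol}$ for the union of its finite solvable Galois extensions, and $k(X)$ for the field generated over $k$ by the entries of a vector or matrix $X$.

\begin{definition}
Let $C=\pi(Q)$, with $Q=\PSD^r\cap L$, be a psd lift. A \emph{certificate} of $x\in C$ is a matrix $X\in Q$ with $\pi(X)=x$. The lift is \emph{rationally solvable} if there is a finitely generated field $k\subset\RR$ such that each $x\in C$ has a certificate with entries in $k(x)$. It is \emph{solvable by radicals} if the same holds with $k(x)^{\sol}$ in place of $k(x)$.
\end{definition}

These requirements are weak. The lift may have transcendental coefficients, and a formula for the certificate may use finitely many real constants and any case distinctions whatever.

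\begin{example}
Every polyhedral lift is rationally solvable, since a feasible system of linear inequalities has a solution in the field of its coefficients. The \emph{Gram lift} of $\Sigma_{n,2d}$ sends a psd matrix $X$ to $v^TXv$, where $v$ lists the monomials of degree $d$. By \cite[Corollary~2.11]{SchQ}, if $n\ge3$ and $d\ge2$, no fixed real number field contains Gram certificates for all rational points.
\end{example}

Setting one variable equal to $1$, we regard $\Sigma_{n,2d}$ as a subset of the space $\RR[s]_{\le2d}$ of polynomials of degree at most $2d$ in $s=(s_1,\dots,s_m)$, where $m=n-1$. The coordinates on this space are the coefficients. The next definition covers both this cone and its rational cross sections.

\begin{definition}
A convex set $C\subset\RR[s]_{\le2d}$ is \emph{rich} if its elements are nonnegative on $\RR^m$, and every nonzero element of $\Sigma_{m+1,2d}$ with rational coefficients has a positive rational multiple in $C$.
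\end{definition}

\begin{theorem}\label{thm:transfer}
For every psd lift of a rich set $C$ there is a finitely generated field $k_0\subset\RR$ with the following property. Let $k\supseteq k_0$ be finitely generated, let $0\ne f\in\Sigma_{m+1,2d}$ have rational coefficients, and let $\Omega\subset\bar\QQ^m$ be a finite Galois-stable set of zeros of $f$. Then there is a $g\in C$ with rational coefficients such that every certificate $X$ of $g$ that is algebraic over $k$ determines a set $\Omega_X\subseteq\Omega$ satisfying the conditions below. Here $E=k(X)$, $\tilde E$ is the normal closure of $E/k$, and $z$ is any real point of $\Omega$.
\begin{enumerate}
\item[(a)] $f$ is a sum of squares of real polynomials that vanish on $\Omega_X$.
\item[(b)] $\Omega_X$ contains all conjugates of $z$ over $\tilde E$.
\item[(c)] $\Omega_X$ contains all but at most $\log_2[E:k]$ of the conjugates of $z$ over $E$.
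\end{enumerate}
\end{theorem}

The proof uses three lemmas. The first is the duality argument of \cite[Theorem~2.4]{GPT}, made algebraic as in \cite{SchShadows,Fawzi}. Matrix norms are Frobenius norms.

\begin{lemma}\label{lem:factor}
Let $C=\pi(Q)$ be a psd lift of a rich set, and replace each $X\in Q$ by $\mathrm{diag}(X,1)$. Then there are a ball $\mathcal B\subset\CC^m$ with real center $t_0$, a holomorphic function $y$ on $\mathcal B$, real polynomials $\Phi(s,Y)$ and $\delta(s)$, and a matrix $\beta(s,Y)$ of real polynomials, such that:
\begin{enumerate}
\item $\Phi$ is monic in $Y$ and irreducible over $\CC(s)$, and $\Phi(s,y(s))=0$;
\item $\delta$ has no zero in $\mathcal B$, the matrix $b(s)=\beta(s,y(s))/\delta(s)$ is real for real $s$, and
\begin{equation}\label{eq:factor}
\pi(X)(s)=\|X^{1/2}b(s)\|^2\qquad\text{for all }X\in Q,\ s\in\mathcal B\cap\RR^m.
\end{equation}
\end{enumerate}
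\end{lemma}

\begin{proof}
Start with the original lift and fix $s\in\RR^m$. The linear function $X\mapsto\pi(X)(s)$ is nonnegative on $Q$. The smallest face of $\PSD^r$ containing $Q$ is itself a psd cone, and $Q$ meets its relative interior. Strong duality on this face gives $B\succeq0$ and $\mu\ge0$ with $\pi(X)(s)=\langle X,B\rangle+\mu$ on $Q$. After the replacement, $b(s)=\mathrm{diag}(B,\mu)^{1/2}$ satisfies \eqref{eq:factor}. By semialgebraic choice we may take $b$ to be semialgebraic in $s$, and then it is analytic on some open ball \cite{BCR}.

On this ball the entries of $b$ generate a finite extension of $\RR(s)$. Some linear combination of them is a primitive element. Multiplying it by a polynomial, we get a primitive element $y$ whose monic minimal polynomial $\Phi$ lies in $\RR[s,Y]$. The extension consists of real meromorphic functions, so it does not contain $\sqrt{-1}$, and hence $\Phi$ stays irreducible over $\CC(s)$. Expressing $b$ in terms of $y$ gives $\beta$ and $\delta$. Take for $\mathcal B$ a small complex ball around a real point where $\delta\neq0$.
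\end{proof}

A Galois conjugation can move a value of $y$ to a different branch of $\Phi=0$, where \eqref{eq:factor} tells us nothing. To return to the right branch we use Hilbert's irreducibility theorem, in the following form.

\begin{theorem}[{see \cite[Chapter~9]{Lang}}]\label{thm:HIT}
Let $K$ be a finitely generated field and let $R\in K[T_1,\dots,T_N,Y]$ be irreducible and monic in $Y$. Then the points $t\in\QQ^N$ for which $R(t,Y)$ is irreducible over $K$ are dense in $\RR^N$.
\end{theorem}

\begin{lemma}\label{lem:independent}
Let $\Phi$ be as in Lemma~\ref{lem:factor}, let $K$ be a finitely generated field containing its coefficients, and let $\Omega\subset K^m$ be finite. For $(t,M)\in\QQ^m\times\QQ^{m\times m}$ and $w\in\Omega$, let $R_w$ be the set of roots of $\Phi(t+Mw,Y)$. Then the pairs $(t,M)$ for which $\Gal(\bar K/K)$ is transitive on $\prod_{w\in\Omega}R_w$ are dense in $\RR^m\times\RR^{m\times m}$.
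\end{lemma}

\begin{proof}
First treat $t$ and $M$ as indeterminates. The linear map $p_w(t,M)=t+Mw$ is surjective, so $\Phi(t+Mw,Y)$ is irreducible over $\CC(t,M)$. Its splitting field $N_w$ is unramified outside $p_w^{-1}(\Delta)$, where $\Delta\subset\CC^m$ is the zero set of the discriminant of $\Phi$. For $w\ne w'$ the map $(p_w,p_{w'})$ is onto $\CC^{2m}$, so $p_w^{-1}(\Delta)$ and $p_{w'}^{-1}(\Delta)$ have no common component. The intersection of $N_w$ with the compositum of the other $N_{w'}$ is therefore unramified along every hypersurface of affine space. By purity of the branch locus and simple connectedness of affine space, this intersection is $\CC(t,M)$.

It follows that the Galois group of the compositum of all the $N_w$ is the direct product of their Galois groups. Hence it is transitive on the tuples $(\eta_w)_{w\in\Omega}$ of roots. Choose integers $c_w$ for which the sums $\sum c_w\eta_w$ are distinct. Then
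$$R=\prod_{(\eta_w)}\Big(Y-\sum_w c_w\eta_w\Big)\in K[t,M,Y]$$
is irreducible, and Theorem~\ref{thm:HIT} applies to it. If a specialization of $R$ is irreducible over $K$, its roots are distinct and conjugate. Each root then determines its tuple, so the tuples are conjugate too.
\end{proof}

The last lemma says that under magnification, a finite-dimensional space of analytic functions degenerates to polynomials.

\begin{lemma}\label{lem:zoom}
Let $V$ be a finite-dimensional real vector space of holomorphic functions on $\mathcal B$ that are real at real points. Let $\varphi_\nu(u)=t_\nu+M_\nu u$ be real affine maps with $t_\nu\to t_0$ and $\nu M_\nu\to I$, as $\nu\to\infty$ through a set of positive integers. If $h_\nu\in V$ and the functions $h_\nu\circ\varphi_\nu$ are uniformly bounded on the real unit ball, then a subsequence of them converges to a real polynomial, uniformly on compact subsets of $\CC^m$.
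\end{lemma}

\begin{proof}
Fix a norm on $V$, and give polynomials the supremum norm on the real unit ball. As $V$ has finite dimension, there is an $\ell$ such that taking the Taylor polynomial of degree $\ell$ at $t_0$ is injective on $V$. This map is then bounded below, uniformly at all points near $t_0$. So the Taylor polynomial $T_\nu$ of degree $\ell$ of $h_\nu\circ\varphi_\nu$ at $0$ satisfies $\|T_\nu\|\ge c\,\nu^{-\ell}\|h_\nu\|$ for large $\nu$, with $c>0$ fixed. On each compact set, Cauchy's estimates give
$$|h_\nu\circ\varphi_\nu-T_\nu|=O(\nu^{-\ell-1}\|h_\nu\|)=O(\|T_\nu\|/\nu).$$
Applied to the real unit ball, this shows that $\|T_\nu\|$ is bounded. Thus the error tends to zero, and it remains to take a convergent subsequence of the $T_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Let $k_0$ be generated by the coefficients of $\Phi$, $\beta$ and $\delta$ in Lemma~\ref{lem:factor}, and put $K=k(\Omega)$. Choose rational pairs $(t_\nu,M_\nu)$ with the transitivity property of Lemma~\ref{lem:independent}, such that $t_\nu\to t_0$ and $\nu M_\nu\to I$. For large $\nu$ the map $\varphi_\nu(u)=t_\nu+M_\nu u$ is invertible and sends $\Omega$ into $\mathcal B$. Since $C$ is rich, it contains $g_\nu=c_\nu\,f\circ\varphi_\nu^{-1}$ for some rational $c_\nu>0$. For a certificate $X$ of $g_\nu$ define
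$$\Omega_X=\{w\in\Omega: X\,b(\varphi_\nu(w))=0\}.$$
By \eqref{eq:factor}, for real $u$ with $\varphi_\nu(u)\in\mathcal B$,
\begin{equation}\label{eq:zoomed}
f(u)=\big\|c_\nu^{-1/2}X^{1/2}\,b(\varphi_\nu(u))\big\|^2 .
\end{equation}
In particular, $\Omega_X$ contains the real points of $\Omega$.

We claim that if $\nu$ is large, then (a) holds for all certificates of $g_\nu$. Otherwise there are certificates $X_\nu$, for infinitely many $\nu$, that have the same set $\Omega_{X_\nu}=\Omega'$ and violate (a). The entries of the matrix in \eqref{eq:zoomed} have the form $h_\nu\circ\varphi_\nu$, with $h_\nu$ in the real span of the entries of $b$. They are bounded by $\sqrt f$ on the real unit ball. They vanish on $\Omega'$, because $X_\nu$ and $X_\nu^{1/2}$ have the same complex kernel. By Lemma~\ref{lem:zoom}, along a subsequence they all converge to real polynomials. These vanish on $\Omega'$ and their squares add up to $f$, a contradiction.

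Fix such a $\nu$, and write $g=g_\nu$ and $\varphi=\varphi_\nu$. Let $X$ be a certificate of $g$ that is algebraic over $k$. For $w\in\Omega$, let $R_w$ be the set of roots of $\Phi(\varphi(w),Y)$, and let $y_w=y(\varphi(w))\in R_w$. The set
$$\mathcal N=\{(w,\eta): w\in\Omega,\ \eta\in R_w,\ X\beta(\varphi(w),\eta)=0\}$$
is stable under $\Gal(\bar k/E)$. A point $w$ lies in $\Omega_X$ exactly when $(w,y_w)\in\mathcal N$, so $(z,y_z)\in\mathcal N$.

For (b), let $w=\sigma z\ne z$ with $\sigma\in\Gal(\bar k/\tilde E)$. Then $\sigma y_z\in R_w$. By transitivity, some $\gamma\in\Gal(\bar k/K)$ fixes $y_z$ and sends $\sigma y_z$ to $y_w$. Since $\tilde E/k$ is normal, $\gamma\sigma\gamma^{-1}$ fixes $\tilde E$. It sends $(z,y_z)$ to $(w,y_w)$, so $w\in\Omega_X$.

For (c), suppose that $q$ conjugates $w$ of $z$ over $E$ lie outside $\Omega_X$. For each of them, $\{\eta:(w,\eta)\in\mathcal N\}$ is a nonempty proper subset of $R_w$ that is stable under $\Gal(\bar k/EK)$. This group therefore has at least $2^q$ orbits on $\prod_wR_w$. It has index $[EK:K]$ in a transitive group, so $2^q\le[EK:K]\le[E:k]$.
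\end{proof}

\section{Cones of sums of squares}\label{sec:sos}

To apply Theorem~\ref{thm:transfer} we need sums of squares whose real zeros have too many conjugates. We build them from univariate polynomials. Write $\Sym_N$ and $\Alt_N$ for the symmetric and alternating groups. For any finitely generated $k$, the monic $P\in\QQ[T]$ of degree $N$ with Galois group $\Sym_N$ over $k$ are dense among monic real polynomials of degree $N$. This follows from Theorem~\ref{thm:HIT}, applied to a Galois resolvent of the generic polynomial. In particular we may prescribe the number of pairs of nonreal roots of $P$.

\subsection{Ternary forms}

We need one fact about permutation groups.

\begin{theorem}[{\cite[Theorem~5.2B]{DM}}]\label{thm:DM}
Let $d\ge5$ and $1\le j\le d$. A subgroup of $\Sym_{2d}$ whose index is smaller than both $\binom{2d}{j}$ and $\frac12\binom{2d}{d}$ contains the alternating group on some set of more than $2d-j$ letters.
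\end{theorem}

\begin{theorem}\label{thm:ternary}
Let $d\ge2$, and fix any psd lift of $\Sigma_{3,2d}$, or of another rich set $C\subset\RR[s_1,s_2]_{\le2d}$. For each finitely generated field $k\supseteq k_0$, the set has a point $g$ with rational coefficients such that every certificate $X$ of $g$ that is algebraic over $k$ has the following properties.
\begin{enumerate}
\item The Galois group of the normal closure of $k(X)/k$ maps onto $\Sym_3$ if $d=2$, and onto $\Sym_{2d}$ if $d\ge3$.
\item If $d\ge23$, then $[k(X):k]\ge\frac12\binom{2d}{d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P\in\QQ[T]$ have degree $2d$, Galois group $\Sym_{2d}$ over $k$, and only nonreal roots $\alpha_1,\dots,\alpha_{2d}$. Following \cite{SchQ}, put
$$f=\prod_{i=1}^{2d}\ell_i,\qquad \ell_i=\alpha_i^2+\alpha_is_1+s_2 .$$
Then $f$ has rational coefficients. It is a sum of two real squares, since $f=p\bar p$ with $p=\prod_{\mathrm{Im}\,\alpha_i>0}\ell_i$. The lines $\ell_i=0$ and $\ell_j=0$ meet at $z_{ij}=(-\alpha_i-\alpha_j,\ \alpha_i\alpha_j)$. These $\binom{2d}{2}$ points are distinct, and $z_{ij}$ is real when $\alpha_j=\bar\alpha_i$. Let $\Omega$ be the set of all of them, and take $g$, $E$, $\tilde E$ and $\Omega_X$ as in Theorem~\ref{thm:transfer}. Then
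\begin{equation}\label{eq:line}
\text{each line $\ell_i=0$ contains at most $d$ points of $\Omega_X$.}
\end{equation}
Indeed, the polynomials in part (a) of that theorem have degree at most $d$. If \eqref{eq:line} failed, they would all be divisible by $\ell_i$, and $f$ would be divisible by $\ell_i^2$.

The image $H$ of $\Gal(\bar k/\tilde E)$ in $\Sym_{2d}$ is a normal subgroup, and $\Sym_{2d}/H$ is a quotient of $\Gal(\tilde E/k)$. If $H$ contained $\Alt_{2d}$, it would be transitive on $\Omega$, and (b) would give $\Omega_X=\Omega$. This contradicts \eqref{eq:line}, since $2d-1>d$. Hence $H$ is trivial if $d\ge3$, and lies in the Klein four-group if $d=2$. This proves (1).

Now let $d\ge23$ and suppose that $[E:k]<\frac12\binom{2d}{d}$. The ratio
$$\binom{2d}{d-4}\Big/\binom{2d}{d}=\frac{d(d-1)(d-2)(d-3)}{(d+1)(d+2)(d+3)(d+4)}$$
increases with $d$ and exceeds $1/2$ at $d=23$. The image of $\Gal(\bar k/E)$ in $\Sym_{2d}$ has index at most $[E:k]$. By Theorem~\ref{thm:DM} with $j=d-4$, it contains the alternating group on a set $J$ of at least $d+5$ indices. As $|J|>d$, the set $J$ contains the indices of two complex conjugate roots. So all the $z_{ij}$ with $i,j\in J$ are conjugate over $E$ to one real point. By (c), fewer than $2d$ of them are missing from $\Omega_X$. Each missing point lies on two of the lines, and $4d/|J|<4$, so some line $\ell_i=0$ with $i\in J$ carries at most three of them. That line contains at least $|J|-4\ge d+1$ points of $\Omega_X$, contradicting \eqref{eq:line}.
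\end{proof}

\begin{remark}
\begin{enumerate}
\item Since $[\QQ(X):\QQ]\ge[k(X):k]$, the degree bound holds over $\QQ$ as well. It is exact for the forms used in the proof. If $p$ also denotes the coefficient vector of the polynomial $p$, then $\frac12(p\bar p^T+\bar pp^T)$ is a psd Gram matrix of $f$. It is fixed by the stabilizer of a partition of the roots into two halves, which has index $\frac12\binom{2d}{d}$.
\item The quotient $\Sym_3$ for $d=2$ shows that no psd lift of the cone of nonnegative ternary quartics has certificates that can always be constructed by ruler and compass.
\end{enumerate}
\end{remark}

\subsection{Quaternary quartics}

A quartic has at most four linear factors, so norm forms of degree four only lead to solvable groups. We use six points on a twisted cubic instead. The dimension count at the start of the proof is classical, see \cite{BIK}. The main point is that when only two of the six points are real, the extra quartic it provides can be absorbed into a real sum of squares.

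\begin{proposition}\label{prop:quartic}
Let $P\in\QQ[T]$ be a monic sextic with distinct roots, exactly two of them real, and let $\Omega=\{(\alpha,\alpha^2,\alpha^3):P(\alpha)=0\}$. There is an $f\in\Sigma_{4,4}$ with rational coefficients that vanishes on $\Omega$, but is not a sum of squares of real polynomials vanishing on $\Omega$.
\end{proposition}

\begin{proof}
The substitution $\rho(h)=h(T,T^2,T^3)$ maps $\RR[s]_{\le j}$ onto $\RR[T]_{\le3j}$. Its kernel consists of the sums $\sum m_i\Delta_i$ with $\deg m_i\le j-2$, where
$$\Delta_1=s_1s_3-s_2^2,\qquad \Delta_2=s_1s_2-s_3,\qquad \Delta_3=s_2-s_1^2 .$$
These satisfy $\Delta_1+s_1\Delta_2+s_2\Delta_3=0$. At the point $(\alpha,\alpha^2,\alpha^3)$ their gradients have rank two, and the linear relation among the gradients has coefficients $(1,\alpha,\alpha^2)$.

Choose a rational $q$ of degree two with $\rho(q)=P$. The space $W$ of polynomials of degree at most two that vanish on $\Omega$ has basis $\Delta_1,\Delta_2,\Delta_3,q$. So products of pairs of its elements span a space $W^2$ of dimension at most $10$. The polynomials of degree at most four that are singular on $\Omega$, meaning that they vanish there with their gradients, form a space of dimension at least $35-6\cdot4=11$. This space is defined over $\QQ$, so it contains a rational $h\notin W^2$. Now $\rho(h)$ has degree at most $12$ and is divisible by $P^2$. After subtracting a rational multiple of $q^2$, we may assume that $\rho(h)=0$. For rational $\varepsilon>0$ put
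$$f=\Delta_1^2+\Delta_2^2+\Delta_3^2+q^2+\varepsilon h .$$
Then $f$ vanishes on $\Omega$ and $f\notin W^2$. It remains to show that $f$ is a sum of squares when $\varepsilon$ is small.

Let $z,z'$ be the real points of $\Omega$, and let $U$ be the eight-dimensional space of polynomials of degree at most two that vanish at both. We claim that any $e=\sum m_i\Delta_i$ with $\deg m_i\le2$ that is singular at $z$ and $z'$ can be written in this form with all $m_i\in U$. The vanishing of the gradient says that $(m_1,m_2,m_3)$ is a scalar multiple of $(1,s_1,s_2)$ at $z$, and also at $z'$. Choose an affine function $l$ whose values at $z$ and $z'$ are these two scalars. Subtracting $l\cdot(1,s_1,s_2)$ from $(m_1,m_2,m_3)$ does not change $e$, and proves the claim.

Write $P=P_1P_2$, where $P_1$ is the monic quadratic with the two real roots. The octic $P_2^2$ is strictly positive, so it has a positive definite Gram matrix. That is, $P_2^2=\sum_{j=1}^5r_j^2$ for some basis $r_1,\dots,r_5$ of $\RR[T]_{\le4}$. Choose $p_j\in\RR[s]_{\le2}$ with $\rho(p_j)=P_1r_j$. The $\Delta_i$ and the $p_j$ together form a basis of $U$. The claim applies to $e=q^2-\sum p_j^2+h$, and gives $m_i\in U$ with
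$$f=(1-\varepsilon)q^2+\Big[\sum_i\Delta_i^2+\varepsilon\sum_jp_j^2+\varepsilon\sum_im_i\Delta_i\Big].$$
In this basis, the bracket has a Gram matrix of the shape
$$\begin{pmatrix}I_3+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon I_5\end{pmatrix}.$$
Its Schur complement is $\varepsilon I_5+O(\varepsilon^2)$, so it is positive definite for small $\varepsilon>0$.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:classification}
Let $n\ge2$ and $d\ge1$.
\begin{enumerate}
\item $\Sigma_{n,2d}$ has a rationally solvable psd lift if and only if $n=2$ or $d=1$.
\item $\Sigma_{n,2d}$ has a psd lift solvable by radicals if and only if $n=2$, $d=1$ or $(n,2d)=(3,4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $n'\le n$ and $d'\le d$, the cone $\Sigma_{n',2d'}$ is the section of $\Sigma_{n,2d}$ by a coordinate subspace. A lift of the larger cone restricts to a lift of the smaller one with the same certificates. Also, both kinds of solvability persist when $k$ is enlarged. So for necessity it is enough to treat $\Sigma_{3,4}$ in (1), and $\Sigma_{3,6}$ and $\Sigma_{4,4}$ in (2), with $k\supseteq k_0$.

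Theorem~\ref{thm:ternary} settles the first two. For $\Sigma_{4,4}$, take $P$ in Proposition~\ref{prop:quartic} with Galois group $\Sym_6$ over $k$, and apply Theorem~\ref{thm:transfer} to the resulting $f$ and $\Omega$. If $g$ had a certificate over $k^{\sol}$, then $\tilde E/k$ would be solvable, and the image of $\Gal(\bar k/\tilde E)$ in $\Sym_6$ would contain $\Alt_6$. Then $\Omega_X=\Omega$ by (b), and (a) would contradict the choice of $f$.

For sufficiency we use the Gram lift and $k=\QQ$. Let $0\neq f\in\Sigma_{n,2d}$, now viewed as a form, and let $F\subset\RR$ be the field of its coefficients. The case $d=1$ is clear. If $n=2$, write $f=p^2h$ over $F$ with $h$ squarefree. Then $h$ is positive definite, so it has a positive definite Gram matrix. Points over $F$ are dense in the affine space of Gram matrices of $h$, so there is such a matrix over $F$. Multiplication by $p$ turns it into a certificate of $f$.

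For ternary quartics we follow the method used over $\QQ$ in \cite[Section~4]{SchQ}. Put $F'=F^{\sol}\cap\RR$, and note that $F^{\sol}=F'(\sqrt{-1})$. Suppose that $f$ is reducible over $\CC$. It has at most four irreducible factors and $\Sym_4$ is solvable, so the factors can be taken over $F^{\sol}$. Nonreal factors come in conjugate pairs, real factors that change sign have even multiplicity, and any other factor is a semidefinite quadratic form. So $f$ is a product of sums of squares over $F'$.

Suppose instead that $f$ is irreducible. Then it has at most three singular points, so its real zeros are defined over $F'$. Let $U$ be the space of quadratic forms $p$ such that $f-\varepsilon p^2\in\Sigma_{3,4}$ for some $\varepsilon>0$. By \cite[Lemma~4.3]{SchQ}, $f$ has a positive definite Gram matrix with respect to a basis of $U$. By density again, it suffices to show that $U$ is defined over $F'$.

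By Hilbert's theorem and compactness, $p\in U$ if and only if $p^2/f$ is bounded near each real zero of $f$. Such a zero has even multiplicity less than four, so it is a double point. Take affine coordinates $x,y$ over $F'$, centered at the zero, with $f_{yy}(0)\ne0$. By the Morse lemma with a parameter, $f=u^2+v^{2j}$ in real analytic coordinates $u,v$, where $u$ is a unit times $f_y$. Then $p^2/f$ is locally bounded exactly when $p$ lies in the ideal $(u,v^j)=(f_y)+(x,y)^j$. This is a system of linear conditions over $F'$.
\end{proof}

\section{Convex hulls of real varieties}\label{sec:varieties}

We turn to the setting of \cite[Section~5.2]{GPT}. A \emph{convex body} $D$ is a compact convex set with the origin in its interior, and $D^\circ$ is its polar. A \emph{psd factorization} of its slack operator is a pair of maps $A:\ext(D)\to\PSD^r$ and $B:\ext(D^\circ)\to\PSD^r$ with $1-\langle x,y\rangle=\langle A(x),B(y)\rangle$. By \cite[Theorem~2.4 and Corollary~2.6]{GPT}, such a factorization exists if and only if $D$ has a psd lift. The proof given there builds from a factorization a lift in which $A(x)$ is a certificate of $x$, and whose affine space misses the origin.

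\begin{definition}\label{def:algebraic}
Let $Z$ be an irreducible real algebraic set such that $D=\conv(Z)$ is a convex body and $\ext(D)$ is Zariski dense in $Z$. A psd factorization is \emph{algebraic with group $\Gamma$} if there are a monic $\Psi\in\RR(Z)[Y]$ with Galois group $\Gamma$ and an algebraic set $Z'\subsetneq Z$ such that, for $x\in\ext(D)\setminus Z'$, each entry of $A(x)$ is a root of $\Psi(x,Y)$. We allow $A$ to be undefined on $Z'$.
\end{definition}

The density condition says that the ideal of $Z$ is convex radical, as is assumed in \cite{GPT}. If $D$ has a psd lift, then it has an algebraic factorization, because $A$ can be chosen semialgebraic. A rational lift gives a factorization with trivial group, even if we allow it to have poles on $Z$. A map $A$ given by finitely many formulas in radicals, with arbitrary case distinctions, has a solvable group.

\subsection{From convex bodies to varieties}

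The points $g$ of Section~\ref{sec:sos} are not extreme, so a factorization does not see them. The next proposition puts extreme points above all points of a convex body, and does so on an irreducible variety with no real points outside the new body.

\begin{proposition}\label{prop:closing}
Let $C\subset\RR^N$ be a convex body with a psd lift. There are continuous functions $\psi_1,\dots,\psi_p:C\to(0,\infty)$, obtained from polynomials by ring operations and square roots of functions positive on $\inte C$, with the following property. Let $Z$ be the Zariski closure in $\RR^{N+2p}$ of
$$S=\{(x,w_1,\dots,w_p)\in C\times(\RR^2)^p:\ |w_i|^2=\psi_i(x)\text{ for all }i\}.$$
Then $Z$ is compact and irreducible, $\conv(Z)$ is a convex body with a psd lift, and its set of extreme points is $S$.
\end{proposition}

To keep the real points of $Z$ above $C$ we use Mostowski's separation theorem.

\begin{theorem}[{\cite{Mostowski}; see \cite[Section~2.7]{BCR}}]\label{thm:mostowski}
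Let $O\subseteq\RR^N$ be open and semialgebraic, and let $F_1,F_2$ be disjoint semialgebraic sets that are closed in $O$. There is a function on $\RR^N$ that is positive on $F_1$ and negative on $F_2$, and is obtained from polynomials by ring operations and square roots of functions that are nonnegative on $\RR^N$ and positive on $O$.
\end{theorem}

To obtain the lift we factor a Taylor remainder, in the spirit of Helton and Nie \cite{HN}. Let $\mathcal P$ be the set of functions on $C\times C$ of the form $\langle A(x),B(a)\rangle$, where $A,B:C\to\PSD^r$ are arbitrary maps and $r$ is arbitrary. Direct sums and Kronecker products show that $\mathcal P$ is closed under addition and multiplication. It contains the nonnegative functions of $x$ alone or of $a$ alone, and the square of every finite sum $\sum f_j(x)g_j(a)$. Write $F\preccurlyeq G$ if $G-F\in\mathcal P$, and call $F$ \emph{small} if $\pm F\preccurlyeq\lambda|x-a|^2$ for some constant $\lambda\geq 0$.

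\begin{definition}
A bounded function $u:C\to\RR$ is \emph{tame} if there is a bounded map $u':C\to\RR^N$ such that
$D_u(x,a)=u(x)-u(a)-\langle u'(a),x-a\rangle$ is small.
\end{definition}

\begin{lemma}\label{lem:tame}
The tame functions form a ring that contains the polynomials. If $u\ge0$ is tame, then so is $u^{5/2}$.
\end{lemma}

\begin{proof}
Small functions form a vector space. It is stable under multiplication by a bounded function of $a$, as one sees by splitting that function into positive and negative parts. In particular the tame functions form a vector space, and it contains the affine functions.

Let $u$ be tame, with $\pm D_u\preccurlyeq\lambda|x-a|^2$. Then
$$(u(x)-u(a))^2\preccurlyeq2\langle u'(a),x-a\rangle^2+2D_u^2\preccurlyeq2|u'(a)|^2|x-a|^2+2\lambda^2|x-a|^4 .$$
In the first step the difference is a square. The second step uses Lagrange's identity and the product $(\lambda|x-a|^2-D_u)(\lambda|x-a|^2+D_u)\in\mathcal P$. Moreover $|x-a|^2\preccurlyeq2|x|^2+2|a|^2\preccurlyeq c$ for a constant $c$. Hence $(u(x)-u(a))^2$ is small. With $(u^2)'=2uu'$ we have
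$$D_{u^2}=(u(x)-u(a))^2+2u(a)D_u,$$
so $u^2$ is tame. By polarization, products of tame functions are tame.

If $u\ge0$, put $\sigma=\sqrt{u(x)}$, $\omega=\sqrt{u(a)}$ and $(u^{5/2})'=\frac52u^{3/2}u'$. Then $D_{u^{5/2}}=G+\frac52\omega^3D_u$, where
$$G=\sigma^5-\tfrac52\sigma^2\omega^3+\tfrac32\omega^5=(\sigma-\omega)^2\big(\sigma^3+2\sigma^2\omega+3\sigma\omega^2+\tfrac32\omega^3\big)\in\mathcal P .$$
For a large constant $c$,
$$c(\sigma^2-\omega^2)^2-G=(\sigma-\omega)^2\big[\sigma^2(c-\sigma-2\omega)+2c\sigma\omega+\omega^2(c-3\sigma-\tfrac32\omega)\big]$$
lies in $\mathcal P$ as well. Thus $0\preccurlyeq G\preccurlyeq c(u(x)-u(a))^2$, so $G$ is small and $u^{5/2}$ is tame.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:closing}]
Apply Theorem~\ref{thm:mostowski} with $O=\RR^N\setminus\partial C$ to get a function $G$ that is positive on $\inte C$ and negative outside $C$. It is a polynomial in $x$ and in successive square roots $\sqrt{G_1},\dots,\sqrt{G_l}$.

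We first trade these roots for functions $\rho_i=H_i^{5/2}$, where $H_i$ is a polynomial in $x,\rho_1,\dots,\rho_{i-1}$ that is positive on $O$. Inductively, on $O$ we have $G_i=e/e'$, with $e,e'$ polynomials in $x,\rho_1,\dots,\rho_{i-1}$ and $e'>0$. Put $H_i=ee'$. It is positive on the dense set $O$, hence nonnegative everywhere. On $O$ we get $\sqrt{G_i}=\rho_i/(e'H_i^2)$, which continues the induction. At the end, clearing the positive denominator of $G$ gives a polynomial $H$ in $x,\rho_1,\dots,\rho_l$ that is positive on $\inte C$ and negative outside $C$.

Let $p=2l+1$. Put $H_{l+i}=\rho_i$ for $i\le l$ and $H_p=H$, and define $\rho_i=H_i^{5/2}$ on $C$ for all $i\le p$. Consider a real solution $(x,v)$ of the polynomial system
\begin{equation}\label{eq:tower}
v_i^2=H_i(x,v_1,\dots,v_{i-1})^5,\qquad i=1,\dots,p .
\end{equation}
Equation $l+i$ forces $v_i\ge0$ for $i\le l$. The first $l$ equations then give $v_i=\rho_i(x)$ for $i\le l$, and the last one gives $x\in C$. So $x\in C$ and $|v_i|=\rho_i(x)$ for all $i$.

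By Lemma~\ref{lem:tame} each $\rho_i$ is tame. Choose $\lambda\geq 1$ with $D_{\rho_i}\preccurlyeq(\lambda-1)|x-a|^2$ for all $i$, choose $\mu>\lambda\max_C|x|^2$, and set
$$\psi_i(x)=\mu-\lambda|x|^2+\rho_i(x).$$
For fixed $i$, the affine functions $T_a(x)=\psi_i(a)+\langle\rho_i'(a)-2\lambda a,\,x-a\rangle$ satisfy
$$T_a(x)-\psi_i(x)=\lambda|x-a|^2-D_{\rho_i}(x,a)=\langle A(x),B(a)\rangle\ge|x-a|^2$$
for some psd-valued maps $A$ and $B$. Hence $\psi_i$ is strictly concave. Moreover, for $x\in C$ we have $|w_i|^2\le\psi_i(x)$ if and only if there are $\tau\ge|w_i|^2$ and $X\succeq0$ with
$$T_a(x)-\tau=\langle X,B(a)\rangle\quad\text{for all }a\in C.$$
For one direction take $\tau=\psi_i(x)$ and $X=A(x)$, and for the other take $a=x$. These equations define an affine space in $(x,\tau,X)$, and $\tau\ge|w_i|^2$ is a linear matrix inequality. Since $C$ has a psd lift, so does the convex body
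$$D=\{(x,w): x\in C,\ |w_i|^2\le\psi_i(x)\text{ for all }i\}.$$

The fibers of $D$ over $C$ are products of discs, so $D=\conv(S)$. Each function $|w_i|^2-\psi_i(x)$ is strictly convex in $(x,w_i)$, so every point of $S$ is extreme. With $v_i=|w_i|^2-\mu+\lambda|x|^2$, the system \eqref{eq:tower} holds on $S$ and therefore on $Z$. By our description of its real solutions, $Z\subseteq D$. So $Z$ is compact and $\conv(Z)=D$. Finally, the part of $S$ above $\inte C$ is a connected analytic manifold that is dense in $S$, so $Z$ is irreducible.
\end{proof}

\subsection{Galois groups of factorizations}

A \emph{subquotient} of a group is a quotient of one of its subgroups. Every finite group embeds in $\Alt_{2d}$ for large $d$, so the following theorem can force any finite group.

\begin{theorem}\label{thm:variety}
For each $d\ge3$ there is a compact irreducible real algebraic set $Z$ with the following properties.
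\begin{enumerate}
\item $\conv(Z)$ is a convex body with a psd lift, and its extreme points are Zariski dense in $Z$.
\item If a psd factorization of its slack operator is algebraic with group $\Gamma$, then $\Alt_{2d}$ is a subquotient of $\Gamma$.
\end{enumerate}
In particular, $\conv(Z)$ has no rational lift, and no factorization in which $A$ is given by radicals.
\end{theorem}

\begin{proof}
The set $\{f\in\Sigma_{3,2d}:\int_{[0,1]^2}f=1\}$ is compact and rich, and it has a psd lift. Identify it with a convex body $C\subset\RR^N$ by a rational affine map. Take $S$ and $Z$ from Proposition~\ref{prop:closing}, and let $D=\conv(Z)$. Then (1) holds. Let $A,B,\Psi,Z'$ be as in Definition~\ref{def:algebraic}. Note that $S\setminus Z'$ is dense in $S$, since the connected analytic manifold above $\inte C$ is not contained in $Z'$.

We begin by producing a lift of $C$. Let $\Pi$ be the orthogonal projection onto the sum of the column spaces of all the $B(y)$. Replacing $A$ by $\hat A=\Pi A\Pi$ does not change the inner products. Some finite sum of matrices $B(y)$ is positive definite on the image of $\Pi$, and the slack operator is bounded, so $\hat A$ is bounded. By taking limit points we extend $\hat A$ to a factorization on all of $S$. This gives a psd lift of $D$, and after projection a psd lift of $C$, in which $\hat A(x,w)$ is a certificate of $x$. Limits of certificates are certificates, as the lift is closed.

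Next we fix a field of constants. We may assume that $\Psi$ has distinct roots $\eta_1,\dots,\eta_e$, and we view $\Gamma$ as a group of permutations of them. With new variables $U_j$, the polynomial
$$\Theta=\prod_{\gamma\in\Gamma}\Big(Y-\sum_jU_j\,\eta_{\gamma(j)}\Big)$$
has coefficients in $\RR(Z)$. Write the coefficients of $\Psi$ and $\Theta$ as quotients of polynomials. Enlarge $Z'$ so that it contains the zeros of the denominators and of the discriminant of $\Psi$. Let $k\subset\RR$ be a finitely generated field that contains the coefficients of these polynomials, the entries of $\Pi$, the constants used to build the $\psi_i$, and the field $k_0$ of our lift of $C$. Let $g\in C$ be the rational point given by Theorem~\ref{thm:ternary}.

The points of $S$ above $g$ may lie in $Z'$, so we approach them along an arc. For a rational point $x_1\in\inte C$ and rational unit vectors $e_i\in\RR^2$, put
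$$x(\tau)=g+\tau(x_1-g),\qquad \zeta(\tau)=\Big(x(\tau),\sqrt{\psi_1(x(\tau))}\,e_1,\dots,\sqrt{\psi_p(x(\tau))}\,e_p\Big)\in S .$$
By density we can arrange that $\zeta(1)\notin Z'$. The arc is analytic and semialgebraic on $(0,1]$, so $\zeta(\tau)\notin Z'$ for all small $\tau>0$. We regard its coordinates as elements of the algebraically closed field of convergent complex Puiseux series in $\tau$. They lie in a field $F$ obtained from $k(\tau)$ by a tower of quadratic extensions.

The $\eta_j$ are integral over the coordinate ring of $Z$ with the denominators inverted. So evaluation at $\zeta$ extends to them, and sends them to the distinct roots of $\Psi(\zeta,Y)\in F[Y]$. An automorphism over $F$ must permute the linear factors of $\Theta(\zeta)$. Hence the splitting field $F_1$ of $\Psi(\zeta,Y)$ over $F$ has as Galois group a subgroup of $\Gamma$. Let $\tilde F$ and $\tilde F_1$ be the normal closures of $F$ and $F_1$ over $k(\tau)$. Then $\Gal(\tilde F/k(\tau))$ is a $2$-group. The field $\tilde F_1$ is the compositum of the conjugates of $F_1$, so $\Gal(\tilde F_1/\tilde F)$ embeds in a power of $\Gamma$. It follows that every nonabelian simple subquotient of $\Gal(\tilde F_1/k(\tau))$ is a subquotient of $\Gamma$.

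For small $\tau>0$, each entry of $A(\zeta(\tau))$ is the value of one of the finitely many roots of $\Psi(\zeta,Y)$. So along some sequence $\tau_\nu\to0$, the matrices $\hat A(\zeta(\tau_\nu))$ are the values of a single matrix with entries in $F_1$. They are bounded, so this matrix has no negative powers of $\tau$, and its constant term $X$ is a certificate of $g$. The entries of $X$ lie in the residue field of $\tilde F_1$ for the $\tau$-adic valuation. This is a finite Galois extension of $k$, whose group is a quotient of the decomposition subgroup of $\Gal(\tilde F_1/k(\tau))$. By Theorem~\ref{thm:ternary}, that group maps onto $\Sym_{2d}$. The simple group $\Alt_{2d}$ is therefore a subquotient of $\Gal(\tilde F_1/k(\tau))$, and hence of $\Gamma$.
\end{proof}

\begin{remark}
By \cite[Theorem~5.6]{GPT}, the absence of a rational lift can be restated in terms of sums of squares. There is no polynomial $h$, nonzero on $Z$, such that $h^2\ell$ is a sum of squares of bounded degree modulo the ideal of $Z$ for all affine $\ell\ge0$ on $Z$. By \cite[Theorem~3.4 and Remark~3.5]{SchShadows}, uniform sums of squares do exist on a generically finite cover of $Z$, and Theorem~\ref{thm:variety} shows that the Galois group of any such cover has $\Alt_{2d}$ as a subquotient. We make no claim that our varieties are nonsingular, and we do not know whether nonsingular examples exist.
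\end{remark}

\begin{thebibliography}{99}

\bibitem{BIK} G.~Blekherman, S.~Iliman and M.~Kubitzke, Dimensional differences between faces of the cones of nonnegative polynomials and sums of squares, \emph{Int. Math. Res. Not.} (2015).

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BKT} M.~Bodirsky, M.~Kummer and A.~Thom, Spectrahedral shadows and completely positive maps on real closed fields, \emph{J. Eur. Math. Soc.}, doi:10.4171/JEMS/1509.

\bibitem{DM} J.~D.~Dixon and B.~Mortimer, \emph{Permutation Groups}, Springer, 1996.

\bibitem{Fawzi} H.~Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, \emph{Comm. Math. Phys.} 386 (2021).

\bibitem{FGR} H.~Fawzi, J.~Gouveia and R.~Z.~Robinson, Rational and real positive semidefinite rank can be different, \emph{Oper. Res. Lett.} 44 (2016).

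\bibitem{GPT} J.~Gouveia, P.~A.~Parrilo and R.~R.~Thomas, Lifts of convex sets and cone factorizations, \emph{Math. Oper. Res.} 38 (2013). Numbering as in arXiv:1111.3164.

\bibitem{HN} J.~W.~Helton and J.~Nie, Semidefinite representation of convex sets, \emph{Math. Program.} 122 (2010).

\bibitem{Hilbert} D.~Hilbert, \"Uber die Darstellung definiter Formen als Summe von Formenquadraten, \emph{Math. Ann.} 32 (1888).

\bibitem{Hillar} C.~J.~Hillar, Sums of squares over totally real fields are rational sums of squares, \emph{Proc. Amer. Math. Soc.} 137 (2009).

\bibitem{Lang} S.~Lang, \emph{Fundamentals of Diophantine Geometry}, Springer, 1983.

\bibitem{Laplagne} S.~Laplagne, Facial reduction for exact polynomial sum of squares decomposition, \emph{Math. Comp.} 89 (2020).

\bibitem{Mostowski} T.~Mostowski, Some properties of the ring of Nash functions, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 3 (1976).

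\bibitem{NRS} J.~Nie, K.~Ranestad and B.~Sturmfels, The algebraic degree of semidefinite programming, \emph{Math. Program.} 122 (2010).

\bibitem{Reznick} B.~Reznick, On the absence of uniform denominators in Hilbert's 17th problem, \emph{Proc. Amer. Math. Soc.} 133 (2005).

\bibitem{SchQ} C.~Scheiderer, Sums of squares of polynomials with rational coefficients, \emph{J. Eur. Math. Soc.} 18 (2016). Numbering as in arXiv:1209.2976.

\bibitem{SchCurves} C.~Scheiderer, Semidefinite representation for convex hulls of real algebraic curves, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018).

\bibitem{SchShadows} C.~Scheiderer, Spectrahedral shadows, \emph{SIAM J. Appl. Algebra Geom.} 2 (2018). Numbering as in arXiv:1612.07048.

\end{thebibliography}

\end{document}
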